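# Nonlinear Chebyshev Approximation with Constraints: A Direct Proof of the Convex Hull Condition

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

At a best Chebyshev approximation from a sufficiently smooth family with $n$ parameters, zero is a convex combination of at most $n+1$ signed gradients, taken where the error is extreme or a constraint is active. Andreassen and Watson [1] proved this for nonlinear families with inequality constraints, treated equality constraints of full rank, and gave partial converses. Their main theorem is closely related to the multiplier rule of John [10].

The usual proof, followed in [1] and familiar from semi-infinite programming [11], has three parts. Carathéodory's theorem bounds the number of points, and a separation theorem supplies a direction (see [5] for both). An estimate distinguishing nearly active points from the rest then shows that this direction gives an improvement [6]. More general treatments use convex duality [8] or closed convex hulls of nearly active gradients [2]. The elementary proofs in [4, 9, 12] concern finitely many constraints, or constraints with values in a finite-dimensional space.

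The aim of this note is to replace all three parts by a single minimization over $n+2$ weighted points. One weight can be made zero. This leaves $n+1$ points, and trying an arbitrary point in the vacant place gives the required direction. No theorem on convex sets is invoked, no sequence of auxiliary problems is needed, and active and inactive points are treated alike. We prove the main theorem of [1] in this way under its original hypothesis of bounded second derivatives, and then recover the other three theorems of [1].

The ingredients have earlier sources. The function we minimize is the dual direction-finding function of Pshenichnyi's linearization method [14], which Polak [13] uses for semi-infinite problems. Carrying function values along with gradients also underlies the hypodifferentials of Demyanov and Rubinov [7]. The removal of a weight is the elimination step in the standard proof of Carathéodory's theorem, and vacating and refilling a place occurs in the nearest point arguments of Wolfe [15] and Bárány [3]. Our contribution is the way these are combined: minimizing over a fixed number of points, rather than over a convex hull, lets one elimination serve for both the count and the direction. We have not found this proof in the literature.

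Let $f,\phi(\cdot,\alpha)\in C[a,b]$, put $r(\cdot,\alpha)=f-\phi(\cdot,\alpha)$, and let $\Omega\subset\mathbb R^n$. The problem is to minimize

$$\|r(\alpha)\|=\max_{a\le x\le b}|r(x,\alpha)|,\qquad \alpha\in\Omega .$$

A local minimizer is called a *local best approximation*. The converses use a weaker notion from [1].

**DEFINITION 1.** A nonempty open cone $C\subset\mathbb R^k$, $k\le n$, is an *open cone of descent directions* from $\alpha\in\Omega$ if there is a $C^1$ map $\Psi$ from an open neighborhood $N$ of $0\in\mathbb R^k$ into $\mathbb R^n$, having the $k$ coordinate functions among its components, such that

(i) $\Psi(0)=0$;

(ii) $\Psi(N)\cap(\Omega-\alpha)$ is relatively open in $\Omega-\alpha$;

(iii) for each $\gamma\in C$ and all small $h>0$, we have $\alpha+\Psi(h\gamma)\in\Omega$ and $\|r(\alpha+\Psi(h\gamma))\|<\|r(\alpha)\|$.

**DEFINITION 2.** A point of $\Omega$ admitting no such cone is a *weak local best approximation*.

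Fix $\alpha\in\Omega$. We assume throughout that $\phi(x,\cdot)$ is differentiable at $\alpha$, with gradient $v_0(x)$ continuous in $x$. We write $B_0=\{x:|r(x,\alpha)|=\|r(\alpha)\|\}$, and $|\cdot|$ for the Euclidean norm. The interval may be replaced everywhere by any compact metric space with at least $n+1$ points.

## 2. THE PROBLEM WITH INEQUALITY CONSTRAINTS

Let

$$\Omega=\{\beta: p_j(x,\beta)\ge0\ \text{ for } x\in[a,b],\ j=1,\dots,m\}.$$

We assume that $p_j(x,\cdot)$ is differentiable at $\alpha$ with gradient $v_j(x)$, and that $p_j(\cdot,\alpha)$ and $v_j$ are continuous. Continuity of $p_j(\cdot,\alpha)$ is used tacitly in [1] and cannot simply be dropped; see the Example below.

Put $B_j=\{x:p_j(x,\alpha)=0\}$. An *active row* is a vector $v_j(x)^T$ with $x\in B_j$, $0\le j\le m$. Its sign $\theta$ is $\operatorname{sign}r(x,\alpha)$ if $j=0$ (with $\operatorname{sign}0=0$), and $1$ otherwise. For a matrix $S$ of $q$ active rows with signs $\theta_1,\dots,\theta_q$, the condition of interest is

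$$\lambda\ne0,\qquad \lambda^TS=0,\qquad \lambda_i\theta_i\ge0\quad(i=1,\dots,q).\tag{2.1}$$

**THEOREM 1.** *Let $\alpha$ be a local best approximation. Suppose that the second partial derivatives of $\phi$ and the $p_j$ with respect to the parameters exist and are bounded, uniformly in $x$, on a neighborhood of $\alpha$. Then (2.1) holds for some $\lambda$ and some matrix $S$ of $q\le n+1$ active rows.*

*Proof.* If $\|r(\alpha)\|=0$, take any $n+1$ points of $B_0=[a,b]$. Their rows are dependent and their signs are zero, so (2.1) holds. Assume therefore that $\|r(\alpha)\|>0$.

Collect the functions

$$\|r(\alpha)\|-r(x,\beta),\qquad \|r(\alpha)\|+r(x,\beta),\qquad p_1(x,\beta),\ \dots,\ p_m(x,\beta)$$

into one function $g(y,\beta)$, where $y$ runs over the disjoint union $Y$ of $m+2$ copies of $[a,b]$. If $g(\cdot,\beta)>0$ on $Y$, then $\beta$ is feasible and better than $\alpha$. The value $c(y)\ge0$ and the gradient $u(y)$ of $g(y,\cdot)$ at $\alpha$ are continuous on $Y$, and

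$$g(y,\alpha+d)=c(y)+u(y)^Td+o(|d|)\quad\text{uniformly in }y.\tag{2.2}$$

Indeed, if $K$ bounds the second derivatives, the mean value theorem, applied one coordinate at a time, bounds the remainder by $K(\sum|d_i|)^2$.

Choose points $y_0,\dots,y_{n+1}\in Y$ and weights $\omega_i\ge0$ with sum $1$ so as to minimize

$$F=\tfrac12|w|^2+\sigma,\qquad\text{where}\quad w=\sum\omega_iu(y_i),\quad \sigma=\sum\omega_ic(y_i).$$

The minimum exists by compactness.

*We may suppose that $\omega_0=0$.* The $n+1$ equations $\sum\mu_iu(y_i)=0$, $\sum\mu_i=0$ in $n+2$ unknowns have a solution $\mu\ne0$. Choose its sign so that $\sum\mu_ic(y_i)\le0$. Some $\mu_i$ is negative, so we can move $\omega$ in the direction $\mu$ until a weight vanishes. This does not increase $F$. Now renumber.

*The vacant place can take any $y\in Y$.* Put $y_0=y$, give it weight $s\in[0,1]$, and multiply the other weights by $1-s$. Then $F$ becomes

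$$\tfrac12|w+s(u(y)-w)|^2+\sigma+s(c(y)-\sigma).$$

Its derivative at $s=0$ is nonnegative by minimality; that is,

$$c(y)+u(y)^Tw\ \ge\ \delta:=|w|^2+\sigma\qquad(y\in Y).\tag{2.3}$$

Since $c\ge0$, relations (2.2) and (2.3) give, uniformly in $y$ as $h\downarrow0$,

$$g(y,\alpha+hw)=(1-h)c(y)+h\big(c(y)+u(y)^Tw\big)+o(h)\ \ge\ h\delta+o(h).\tag{2.4}$$

As $\alpha$ is locally best, $\delta=0$. Hence $w=0$ and $\sigma=0$.

At most $n+1$ weights are positive, and we merge those belonging to the same point of $Y$. Because $\sigma=0$, each remaining $y_i$ has $c(y_i)=0$, so $u(y_i)^T$ is an active row multiplied by its sign $\theta_i$. The equation $w=0$ is now (2.1), with $\lambda_i=\theta_i\omega_i$. ∎

*Remark 1.* As in [1], the theorem holds also for weak local best approximations. If $\delta>0$, then $c(y)+u(y)^T\gamma\ge\delta/2$ for all $y$ and all $\gamma$ in an open ball about $w$. By the estimate (2.4), the positive multiples of this ball form an open cone of descent directions, with $\Psi$ the identity.

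*Remark 2.* The second derivatives serve only to establish (2.2), which may be assumed instead. Also, with $c=0$, the argument for (2.3) shows that a nonempty compact set in $\mathbb R^n$ either has $0$ as a convex combination of at most $n+1$ of its points, or lies in a half-space $\{u:u^Tw>0\}$. This is what [1] obtains by quoting two theorems from [5].

**THEOREM 2.** *Let $\Omega$ be convex with nonempty interior. If (2.1) holds for a matrix $S$ of active rows, none of them zero, then $\alpha$ is a weak local best approximation.*

*Proof.* Suppose that $C$ and $\Psi$ are as in Definition 1. Then $\|r(\alpha)\|>0$, so each $\theta_i=\pm1$. A convex set with nonempty interior has interior points arbitrarily near each of its points. Hence, by (i) and (ii), $\Psi(N)$ has interior points in $\mathbb R^n$. The graph of a function of $k<n$ variables has none, so $k=n$ and we may take $\Psi$ to be the identity.

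Let $s_i^T$ be the rows of $S$, and let $\gamma\in C$. Differentiating at $h=0$ in (iii) gives $\theta_is_i^T\gamma\ge0$. Thus every term of

$$0=\lambda^TS\gamma=\sum_i(\lambda_i\theta_i)(\theta_is_i^T\gamma)\tag{2.5}$$

vanishes. A row with $\lambda_i\neq0$ is therefore orthogonal to the open set $C$, and so is zero, a contradiction. ∎

EXAMPLE. On $[0,1]$ let $n=m=1$, $f=-1$ and $\phi(x,\beta)=\beta$. Put $p_1(x,\beta)=\beta+x$ for $x>0$, and $p_1(0,\beta)=\beta+1$. Then $\Omega=[0,\infty)$ and $\alpha=0$ is best. But $B_1$ is empty, and every active row equals $1$ and has sign $-1$, so (2.1) fails. The only hypothesis of Theorem 1 violated is the continuity of $p_1(\cdot,\alpha)$.

## 3. THE PROBLEM WITH EQUALITY CONSTRAINTS

Now let $p_1,\dots,p_m$ be independent of $x$ and of class $C^1$ on an open set $E\subset\mathbb R^n$, and let $\Omega$ be their common zero set. Suppose that their Jacobian $A$ at $\alpha$ has rank $m$. With $S_0$ a matrix of $q$ rows $s_i^T=v_0(x_i)^T$, $x_i\in B_0$, the condition becomes

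$$\lambda\ne0,\qquad\lambda^T\begin{bmatrix}S_0\\A\end{bmatrix}=0,\qquad\lambda_i\theta_i\ge0\quad(i=1,\dots,q).\tag{3.1}$$

If $m=n$, then $A$ is invertible and $\alpha$ is isolated in $\Omega$, and both theorems below are immediate. Let $m<n$, and order the variables so that $A=[A_1\ A_2]$ with $A_1$ invertible. The implicit function theorem gives a $C^1$ map $\Psi_0$ on an open neighborhood of $0\in\mathbb R^{n-m}$, whose last $n-m$ components are the coordinates, such that $\Psi_0(0)=0$ and $\alpha+\Psi_0$ parametrizes a relatively open neighborhood of $\alpha$ in $\Omega$. Its derivative at $0$ is

$$Z=\begin{bmatrix}-A_1^{-1}A_2\\ I\end{bmatrix}.$$

The columns of $Z$ span the null space of $A$. Hence $s^TZ=0$ exactly when $s^T$ is a combination of the rows of $A$.

**LEMMA 1.** *Let $\Psi$ be a map of the kind in Definition 1, satisfying (i) and (ii), and put $J=\Psi'(0)$. Then $s^TJ=0$ implies $s^TZ=0$.*

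*Proof.* Let $P$ be the coordinate projection with $P\Psi(\beta)=\beta$. For small $\beta$, (i) and (ii) place $\Psi_0(\beta)$ in $\Psi(N)$, so $\Psi_0(\beta)=\Psi(P\Psi_0(\beta))$. Differentiation gives $Z=JPZ$. ∎

Consider necessity first. Let $\alpha$ be a local, or weak local, best approximation, and let $\phi$ satisfy the derivative bound of Theorem 1. Form $g$ from the two functions $\|r(\alpha)\|\mp r(x,\beta)$ alone. Since $u$ is bounded, (2.2) gives

$$g(y,\alpha+\Psi_0(\beta))=c(y)+(Z^Tu(y))^T\beta+o(|\beta|)\quad\text{uniformly in }y.$$

The proof of Theorem 1 and Remark 1 therefore apply in dimension $n-m$, with $Z^Tu$ in place of $u$ and $\Psi_0$ in place of the identity. They give $q\le n-m+1$ points of $B_0$ and numbers $\lambda_i$, not all zero, with $\lambda_i\theta_i\ge0$ and $\sum\lambda_is_i^TZ=0$. Thus $\sum\lambda_is_i^T$ is a combination of the rows of $A$, which is (3.1).

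For the converse, suppose that (3.1) holds and that $C$ and $\Psi$ are as in Definition 1. Again each $\theta_i=\pm1$. Since $A$ has rank $m$, some $\lambda_l$ with $l\le q$ is nonzero. For $\gamma\in C$, differentiating in (iii) gives $AJ\gamma=0$ and $\theta_is_i^TJ\gamma\ge0$. As in (2.5), it follows that $s_l^TJ\gamma=0$. Since $C$ is open, $s_l^TJ=0$, and Lemma 1 shows that $S_0Z$ has a zero row.

These two arguments establish the following results.

**THEOREM 3.** *Let $\alpha$ be a local, or weak local, best approximation under the equality constraints. Suppose that $A$ has rank $m$, and that the second partial derivatives of $\phi$ with respect to the parameters exist and are bounded, uniformly in $x$, on a neighborhood of $\alpha$. Then (3.1) holds for some $\lambda$ and some $q\le n+1-m$ points of $B_0$.*

**THEOREM 4.** *If $A$ has rank $m$, (3.1) holds, and $S_0Z$ has no zero row, then $\alpha$ is a weak local best approximation under the equality constraints.*

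*Remark.* The matrix $S_0Z$ is the one written $V-UB^{-1}C$ in [1]. The second derivatives of the $p_j$, assumed there for Theorem 3, are not needed.
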